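# Recyclage des valeurs rejetées sans évaluation supplémentaire de l'intégrande

Claude

*Autonomous unpublished manuscript*

Statistiques/*Statistics*

**Résumé –** Un algorithme d'acceptation-rejet, de loi instrumentale sans atome, consomme $N$ propositions pour fournir $n$ valeurs. Nous choisissons à nouveau $n$ de ces propositions, sans consulter l'intégrande, en temps linéaire une fois celles-ci repérées dans une partition fixée à l'avance. Chaque valeur choisie suit exactement la loi cible et, pour tout $n$, ni la variance ni les moments exponentiels de la moyenne empirique n'augmentent. Pour toute fonction de carré intégrable, la variance asymptotique est celle de l'estimateur de Rao-Blackwell, qui demande jusqu'à $N$ évaluations. Aucun post-traitement offrant la même garantie, pour toute fonction d'acceptation et tout intégrande borné, ne peut avoir une variance inférieure à celle de cet estimateur, ni se contenter de moins de $n$ évaluations en moyenne.

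## Recycling rejected values without extra evaluations of the integrand

**Abstract –** *An accept-reject algorithm with an atomless proposal law spends $N$ proposals to deliver $n$ values. We choose $n$ of these proposals anew, without looking at the integrand, in linear time once they are located in a partition fixed in advance. Each chosen value has exactly the target law and, for every $n$, neither the variance nor the exponential moments of the empirical average increase. For every square-integrable function, the asymptotic variance is that of the Rao-Blackwell estimator, which needs up to $N$ evaluations. No post-processing that offers the same guarantee, for every acceptance function and every bounded integrand, can have a smaller variance than the Rao-Blackwell estimator or use fewer than $n$ evaluations on average.*

**Version française abrégée. —** Soit $\delta^{AR}$ la moyenne de $h$ sur les $n$ valeurs acceptées, et soit $\delta^{RB}$ son espérance sachant l'ensemble des $N$ propositions. Casella et Robert [1] cherchent à améliorer uniformément $\delta^{AR}$ sans payer le coût de $\delta^{RB}$. Nous déterminons jusqu'où une telle amélioration peut aller, et à quel prix.

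Appelons *sûre* une règle $\delta$ telle que $\mathbb E e^{\lambda\delta}\le\mathbb E e^{\lambda\delta^{AR}}$ pour tout réel $\lambda$, toute fonction d'acceptation et toute fonction $h$ bornée. La loi instrumentale étant sans atome, l'espérance d'une règle sûre sachant les propositions est nécessairement $\delta^{RB}$ (Théorème 2.1). Cet estimateur est donc le meilleur de la classe, pour chaque $n$.

Nous extrayons ensuite des propositions $n$ valeurs $y_1,\dots,y_n$ telles que
$$\mathbb E\prod_{k=1}^n\varphi(y_k)\le\Big(\int\varphi\,df\Big)^n\qquad\text{pour toute }\varphi\ge0,$$
où $f$ est la loi cible (Théorème 3.1). La construction combine un arrondi aléatoire des probabilités d'acceptation, un test de réflexion sur les effectifs et une sélection dans un arbre. Pour tout $h\in L^2(f)$, la moyenne des $h(y_k)$ a la même variance asymptotique que $\delta^{RB}$ (Théorème 4.1).

**1. Post-processing an Accept–Reject Run.–** Throughout, $g$ is an atomless probability on a standard Borel space $\mathcal X$. An *acceptance function* is a measurable map $\omega:\mathcal X\to[0,1]$ with $\rho=\int\omega\,dg>0$, and the target is $f=\omega g/\rho$. For densities with $f\le Mg$, this means $\omega=f/Mg$ and $\rho=1/M$.

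Let $(z_i,u_i)$ be i.i.d. with law $g\otimes\mathcal U([0,1])$. Put $\omega_i=\omega(z_i)$ and $A_i=\mathbb I_{u_i\le\omega_i}$, and let $N$ be the time of the $n$-th acceptance. Two estimators of $I=\mathbb E_f[h]$ are
$$\delta^{AR}=\frac1n\sum_{i=1}^N A_ih(z_i),\qquad \delta^{RB}=\mathbb E[\delta^{AR}\mid\mathcal Z],$$
where $\mathcal Z$ is generated by the unordered proposals, that is, by the counts $N(B)=\#\{i\le N:z_i\in B\}$.

Rao-Blackwellisation of the sampler is due to Casella and Robert [2]; we use the version that also forgets the order of the proposals (see [11], and [13] for a survey). It improves on $\delta^{AR}$ under every convex loss, but has two costs. The recursion of [2] for the weights takes quadratic time. Moreover, however the weights are computed, $h$ is evaluated at the rejected values too, hence about $Mn$ times.

Casella and Robert [1] therefore looked for a uniform improvement that needs no extra computing time. Their termwise conditional expectation has explicit weights, but it requires $\rho$ and still evaluates $h$ at the rejected values. Its domination proof also covers only the case $I=0$: the weights do not sum to one, so for $h\equiv1$ it generally has positive variance while $\delta^{AR}$ is exact. The advantage of importance sampling variants over $\delta^{AR}$ has since been established asymptotically ([3], [4], [14]). Resampling and thinning ([5], [6], [7]) can reduce the number of evaluations, but they are not known to preserve domination over the accepted sample for every $h$ and $n$.

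We show that $\delta^{RB}$ is the exact limit of uniform improvement, in a sense made precise in Section 2. We then reach this limit asymptotically with neither of its two costs, while keeping domination for every $n$.

We use Wald's identities freely: if $Z_i$ is a fixed function of the $i$-th draw, then $\sum_{i\le N}Z_i$ has mean $(n/\rho)\mathbb EZ_1$ and, when $\mathbb EZ_1=0$, variance $(n/\rho)\mathbb EZ_1^2$. For $h\in L^2(f)$, set $\gamma=\mathbb E_f[(1-\omega)h]/\mathbb E_f[1-\omega]$, with $0/0=0$, and
$$V(h)=\mathrm{var}_f(h)-\mathbb E_f[(1-\omega)(h-\gamma)^2],\qquad T=n\gamma+\sum_{i=1}^N\omega_i\,(h(z_i)-\gamma).$$
The term subtracted in $V(h)$ corresponds to Hájek's variance approximation for rejective sampling [9]. The variable $T$ is $\mathcal Z$-measurable and serves only in proofs.

**Lemma 1.1. –** *We have $\mathbb ET=nI$ and $\mathrm{cov}(n\delta^{AR},T)=\mathrm{var}(T)=nV(h)$.*

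*Proof. –* Since $\sum_{i\le N}A_i=n$,
$$T-nI=\sum_{i\le N}\big[\omega_i(h(z_i)-I)+(A_i-\omega_i)(\gamma-I)\big],$$
$$n\delta^{AR}-T=\sum_{i\le N}(A_i-\omega_i)(h(z_i)-\gamma).$$
The two summands are centred, and they are uncorrelated by the choice of $\gamma$. By Wald's identities the two sums are uncorrelated, and the second has variance $n\mathbb E_f[(1-\omega)(h-\gamma)^2]$. Finally, $\mathrm{var}(n\delta^{AR})=n\,\mathrm{var}_f(h)$. ∎

**2. The Limit of Uniform Improvement.–** Fix $g$ and $n$. A *rule* is a measurable real function $\delta$ of $(z_i,u_i,\omega(z_i),h(z_i))_{i\le N}$ and of an independent randomisation. It may depend on $g$ and need not be linear in $h$, but it knows $\omega$ and $h$ only through their values at the proposals.

We call a rule *safe* if
$$\mathbb E\,e^{\lambda\delta}\le\mathbb E\,e^{\lambda\delta^{AR}}\tag{2.1}$$
for every acceptance function $\omega$, every bounded measurable $h$ and every real $\lambda$. A rule that always dominates $\delta^{AR}$ under every convex loss is safe. Expanding (2.1) at $\lambda=0$ shows that a safe rule is unbiased and has variance at most $\mathrm{var}(\delta^{AR})$. As in Hoeffding's treatment of sampling without replacement [10], it also inherits every Chernoff bound of an i.i.d. sample.

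**Theorem 2.1. –** *Let $\delta$ be a safe rule. For every $\omega$ and every bounded $h$:*

*(i) $\mathbb E[\delta\mid\mathcal Z]=\delta^{RB}$. Hence $\delta^{RB}$ is at least as good as $\delta$ under every convex loss, and*
$$\mathrm{var}(\delta)=\mathrm{var}(\delta^{RB})+\mathbb E(\delta-\delta^{RB})^2 .$$

*(ii) If the rule evaluates $h$ only on a subset $Q$ of the proposals, possibly chosen adaptively, then $\mathbb E|Q|\ge n$.*

The proof alters the functions where they were not observed, a device familiar in survey sampling [8]. It also uses Rényi's idea of describing a random set by the sets it avoids [12].

*Proof. –* (i) Fix a measurable set $B$, a real $\lambda\ne0$ and $a>0$. Let $(\omega',h')$ equal $(\omega,h)$ outside $B$ and $(1,-a\,\mathrm{sign}\,\lambda)$ on $B$. Drive both samplers with the same random variables. The event $G_B=\{N(B)=0\}$ is the same for both, and on it the rule receives the same input.

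Outside $G_B$, the second sampler has accepted a point of $B$, so its value of $e^{\lambda\delta^{AR}}$ is at most $\exp\{|\lambda|(\sup|h|-a/n)\}$. Apply (2.1) to $(\omega',h')$, restrict the left side to $G_B$, and let $a\to\infty$. For the original pair $(\omega,h)$, this gives
$$\mathbb E[e^{\lambda\delta}\,\mathbb I_{G_B}]\le\mathbb E[e^{\lambda\delta^{AR}}\,\mathbb I_{G_B}].$$
Both sides are finite and smooth in $\lambda\in\mathbb R$, and they agree at $0$. Their derivatives at $0$ therefore agree, so $\mathbb E[(\delta-\delta^{AR})\mathbb I_{G_B}]=0$.

The events $G_B$ are stable under intersection and include the sure event. They generate $\mathcal Z$ up to null sets. Indeed, the proposals are almost surely distinct, so $N(B)$ is the limiting number of occupied cells along refining finite partitions of $B$ that separate points. The monotone class theorem gives $\mathbb E[\delta-\delta^{AR}\mid\mathcal Z]=0$, and the other assertions follow.

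(ii) Repeat the argument with $\omega'=\omega$, $\lambda>0$ and the event $\{Q\cap B=\emptyset\}$. Letting $a\to\infty$ and then $\lambda\downarrow0$ yields $P(Q\cap B=\emptyset)\le(1-f(B))^n$. Split $\mathcal X$ into $k$ sets of $f$-probability $1/k$. Then $\mathbb E|Q|\ge k[1-(1-1/k)^n]$, which tends to $n$. ∎

For weighted averages, a barrier remains if we only ask for unbiasedness and variance domination, which is the criterion of [1]. Theorem 4.1 will show that the two barriers agree asymptotically.

**Proposition 2.2. –** *Consider a rule $\delta=n^{-1}\sum_{i\le N}w_ih(z_i)$ whose weights are nonnegative, sum to $n$ and do not depend on $h$. Suppose that, for every $\omega$ and every bounded $h$, it is unbiased and $\mathrm{var}(\delta)\le\mathrm{var}(\delta^{AR})$. Then $\mathrm{var}(\delta)\ge V(h)/n$ for all such $\omega$ and $h$.*

*Proof. –* We first show that $w_i=1$ almost surely whenever $\omega_i=1$. Let $B=\{\omega=1\}$. Unbiasedness gives $\mathbb E\sum_{z_i\in B}w_i=nf(B)=\mathbb EN(B)$. Split $B$ into sets $B_l$ with $f(B_l)\le1/k$. The hypotheses, applied to their indicators, give
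$$\mathbb E\sum_{z_i\in B}w_i^2\le\sum_l\mathbb E\Big(\sum_{z_i\in B_l}w_i\Big)^2\le nf(B)+n^2/k .$$
Letting $k\to\infty$ shows that $\mathbb E\sum_{z_i\in B}(w_i-1)^2=0$.

Now take $|h|\le1$ and put $\Delta=\delta-\delta^{AR}$, so that $|\Delta|\le2$. For any measurable $B$, let $\mathbb E'$ refer to the acceptance function $\max(\omega,\mathbb I_B)$. Under that function, adding $a\mathbb I_B$ to $h$ adds $aN(B)/n$ to both estimators. The difference of their variances is affine in $a$ and never positive, so its slope vanishes. Thus $\mathbb E'[\Delta N(B)]=0$, and also $\mathbb E'[\Delta(1-N(B))]=0$.

The two samplers agree on $\{N(B)=0\}$, and the modified one stops no later than the original. Since $\mathbb E\Delta=0$, it follows that
$$|\mathbb E[\Delta N(B)]|=\big|\mathbb E[\Delta(1-N(B))]-\mathbb E'[\Delta(1-N(B))]\big|\le4\,\mathbb E(N(B)-1)_+ .$$
Restarting after the first visit to $B$ shows that $\mathbb E(N(B)-1)_+\le(ng(B)/\rho)^2$. As $\mathbb E[\Delta N(B)]$ is additive in $B$, cutting $B$ into small pieces shows that it vanishes.

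Hence $\Delta$ is uncorrelated with $\sum_{i\le N}\psi(z_i)$ for every bounded $\psi$, and in particular with $T$. By Lemma 1.1, $\mathrm{cov}(n\delta,T)=\mathrm{var}(T)=nV(h)$. The Cauchy-Schwarz inequality concludes. ∎

**3. Re-selecting the Sample.–** Fix integers $L\ge1$ and $r\ge0$, a threshold $\tau\ge1$, and the grid $p_j=(j/L)^2$, $0\le j\le L$. Fix also an infinite binary tree of measurable cells: the root is $\mathcal X$, and each cell is split into two children. On $[0,1]^d$ one may halve the coordinates in turn. Every standard Borel space has such a tree whose cells generate its $\sigma$-field.

The procedure has three steps, each using fresh randomisation.

*Step 1 (labels).* For each $i\le N$, write $\omega_i=(1-\kappa)p_j+\kappa p_{j+1}$, where $j=\min(\lfloor L\sqrt{\omega_i}\rfloor,L-1)$. Give $z_i$ the label $J_i=j+1$ with probability
$$\frac{\kappa\,p_{j+1}}{\omega_i}\ \text{ if }A_i=1,\qquad \frac{\kappa\,(1-p_{j+1})}{1-\omega_i}\ \text{ if }A_i=0,$$
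and the label $J_i=j$ otherwise. *Class* $j$ consists of the $N_j$ proposals with label $j$, of which $K_j$ were accepted.

*Step 2 (quotas).* Put $v_j=N_jp_j(1-p_j)$ and $x_j=K_j-N_jp_j$. The *active* classes are those in $\mathcal A=\{j:v_j\ge\tau\}$. For $j\in\mathcal A$, define
$$\mu_j=N_jp_j+\frac{v_j}{v}D,\qquad\text{where}\quad D=\sum_{\mathcal A}x_j,\quad v=\sum_{\mathcal A}v_j .$$
Round the $\mu_j$ to integers $c_j$ by differencing the integer parts of their partial sums. Then $|c_j-\mu_j|<1$ and $\sum_{\mathcal A}c_j=\sum_{\mathcal A}K_j$.

Let $b_j$ be the binomial $\mathcal B(N_j,p_j)$ mass function, which is zero outside $\{0,\dots,N_j\}$. With probability
$$\min\Big\{1,\ \prod_{j\in\mathcal A}\frac{b_j(2c_j-K_j)}{b_j(K_j)}\Big\},\tag{3.1}$$
declare a *success* and set $K'_j=c_j$ for all active $j$. In every other case, including all inactive $j$, set $K'_j=K_j$. Thus (3.1) is the Metropolis test for reflecting $K$ through $c$, but on success we move to the midpoint $c$. We always have $0\le K_j'\le N_j$ and $\sum_jK'_j=n$.

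*Step 3 (selection).* In each class, start at the root with quota $K'_j$. Suppose that a cell has quota $k$ and contains $m\ge1$ members of the class, $m_0$ of them in its first child. Give that child the quota $k_0=\lfloor km_0/m+U\rfloor$, with $U$ uniform on $[0,1)$, and give $k-k_0$ to the other child. No quota exceeds the number of available members. At depth $r$, fill each quota by sampling uniformly without replacement. This step is the tree-based branching of Crisan and Lyons [5], applied to a fixed tree of cells.

Let $y_1,\dots,y_n$ be the selected proposals, listed in random order. Let $\bar h_j$ be the average of $h$ over class $j$, empty classes being omitted. We consider the selected and the weighted estimators
$$\delta^{S}=\frac1n\sum_{k=1}^nh(y_k),\qquad \delta^{W}=\frac1n\sum_jK'_j\,\bar h_j .$$

The procedure uses neither $\rho$ nor new values of $\omega$. Once each proposal is located in its cell of depth $r$, it takes $O(N+L2^r)$ operations, counting arithmetic, square roots, integer parts and uniform draws. In particular, the $j$-th factor of (3.1) takes $O(N_j)$ operations. On the cube, locating a point takes $O(d)$ operations.

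**Theorem 3.1. –** *For every $n$ and $\omega$, and every choice of $L$, $r$, $\tau$ and the tree:*

*(i) For every measurable $\varphi\ge0$,*
$$\mathbb E\prod_{k=1}^n\varphi(y_k)\le(\mathbb E_f[\varphi])^n .$$
*In particular, $\delta^S$ is safe, each $y_k$ has law $f$, and $\mathrm{var}(\delta^S)\le\mathrm{var}(\delta^{AR})$ for every $h\in L^2(f)$.*

*(ii) $\mathbb E\,\Phi(\delta^W)\le\mathbb E\,\Phi(\delta^{AR})$ for every convex $\Phi:\mathbb R\to\mathbb R$ and every $h\in L^1(f)$.*

*Proof. – The labels.* Extend Step 1 to the whole infinite sequence of proposals, and write $q_i=p_{J_i}$. Given $z_i$, the pair $(J_i,A_i)$ has the same law as if we first chose $J_i=j+1$ with probability $\kappa$, and then accepted with probability $q_i$. Hence $A_i$ and $z_i$ are independent given $J_i$. Moreover,
$$\mathbb E[q_i\mid z_i]=\omega_i,\qquad \mathrm{var}(q_i\mid z_i)=(\omega_i-p_j)(p_{j+1}-\omega_i)\le\omega_i/L^2,\tag{3.2}$$
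since the difference between the last two expressions is $(\omega_i-\sqrt{p_jp_{j+1}})^2$.

Let $g_j$ be the law of $z_1$ given $J_1=j$; labels of probability zero are ignored. The time $N$ depends only on the $A_i$. So, given all labels and acceptance indicators, the classes are independent i.i.d. samples from the $g_j$.

The sequences $(J_i,A_i)_{i\le m}$ with prescribed counts $(N_j),(K_j)$ are equally likely. When $\sum K_j=n$, a fraction $n/m$ of them end with an acceptance. Therefore
$$P\big(K=k\mid(N_j)\big)\propto\mathbb I_{\sum k_j=n}\prod_jb_j(k_j).\tag{3.3}$$

*The quotas.* Condition on $(N_j)$ and on the inactive $K_j$. This fixes $D$ and $c$. Let $\pi$ be the conditional mass function of $(K_j)_{j\in\mathcal A}$. By (3.3), Step 2 moves to $c$ the mass $\nu(k)=\min\{\pi(k),\pi(2c-k)\}$ from each $k$. Since $\nu$ is symmetric about $c$, every convex $\Psi$ satisfies
$$\sum_k\nu(k)\Psi(k)=\sum_k\nu(k)\frac{\Psi(k)+\Psi(2c-k)}2\ge\Psi(c)\sum_k\nu(k).$$
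Consequently, for every convex $\Psi$ on $\mathbb R^{L+1}$,
$$\mathbb E[\Psi(K')\mid(N_j)]\le\mathbb E[\Psi(K)\mid(N_j)].\tag{3.4}$$

*The selection.* By truncation and monotone limits, we may assume that $\varphi$ is bounded and bounded away from zero. We claim that, if Step 3 selects $k$ out of $m$ i.i.d. points of any law $\alpha$, the expected product of $\varphi$ over the selected points is at most $\alpha(\varphi)^k$, where $\alpha(\varphi)=\int\varphi\,d\alpha$.

For depth $0$ there is equality. For the induction step, let $\alpha_0,\alpha_1$ be the conditional laws on the two children; the case of a null child is immediate. Given $m_0$ and $k_0$, the induction hypothesis bounds the expected product by
$$\psi(k_0)=\alpha_0(\varphi)^{k_0}\,\alpha_1(\varphi)^{k-k_0},$$
and $\psi$ is convex.

Let $H$ count how many of the first $k$ points fall in the first child. Given $m_0$, both $H$ and $k_0$ have mean $km_0/m$, and $k_0$ is supported on two consecutive integers. Jensen's inequality for the piecewise linear interpolation of $\psi$ gives $\mathbb E[\psi(k_0)\mid m_0]\le\mathbb E[\psi(H)\mid m_0]$. Unconditionally, $H$ is binomial and $\mathbb E\psi(H)=\alpha(\varphi)^k$. This proves the claim.

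Apply the claim in each class, and then (3.4):
$$\mathbb E\prod_k\varphi(y_k)\le\mathbb E\prod_jg_j(\varphi)^{K'_j}\le\mathbb E\prod_jg_j(\varphi)^{K_j}=\mathbb E\prod_{i\le N}\varphi(z_i)^{A_i}=(\mathbb E_f[\varphi])^n .$$
The choice $\varphi=e^{\lambda h/n}$ gives safety. Unbiasedness for indicators shows that $y_k\sim f$. The variance inequality then extends from bounded $h$ to $L^2(f)$ by density. This proves (i).

For (ii), the conditional expectation of $n\delta^{AR}$ given $K$ and the unordered classes is $\sum_jK_j\bar h_j$. Also, $(\bar h_j)$ is independent of $(K,K')$ given $(N_j)$. Jensen's inequality and (3.4) conclude. ∎

**4. Size of the Gain.–** We now show that the re-selected sample asymptotically achieves the whole Rao-Blackwell gain. Take
$$L=\lceil n^{1/9}\rceil,\qquad\tau=n^{2/3},\qquad r=\lceil\log_2(n/L)\rceil,$$
so that the number of operations is $O(N)$. Let $\eta_\ell$ be the largest oscillation of $h$ on a cell of depth $\ell$. Below, $C$ denotes absolute constants and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

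**Theorem 4.1. –** *(i) For all $g$, $\omega$ and $n$, and every $h$ with $|h|\le1$,*
$$0\le n\,[\mathrm{var}(\delta^W)-\mathrm{var}(\delta^{RB})]\le Cn^{-2/9},$$
$$0\le n\,[\mathrm{var}(\delta^S)-\mathrm{var}(\delta^{W})]\le\sum_{\ell=0}^r2^{\ell-r}\eta_\ell^2 .$$

*(ii) Suppose that the cells generate the $\sigma$-field of $\mathcal X$. For every $h\in L^2(f)$ and each $\delta\in\{\delta^S,\delta^W,\delta^{RB}\}$, as $n\to\infty$,*
$$n\,\mathrm{var}(\delta)\to V(h),\qquad\sqrt n\,(\delta-I)\Rightarrow\mathcal N(0,V(h)).$$

For a Lipschitz function on $[0,1]^d$ and the halving tree, (i) gives $n[\mathrm{var}(\delta^S)-\mathrm{var}(\delta^{RB})]=O(n^{-2/9}+n^{-16/(9d)})$, uniformly in $g$ and $\omega$.

The proof uses three standard estimates.

**Lemma 4.2. –** *(a) If $Z_i$ is a fixed function of $(z_i,J_i,A_i)$ with $|Z_1|\le2$ and $\mathbb E|Z_1|\le4\rho$, then*
$$\Big\|\sum_{i\le N}Z_i-\frac n\rho\,\mathbb EZ_1\Big\|_4\le C\sqrt n .$$

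*(b) Let $S_m$ be the partial sums of independent centred variables bounded by $2$. For $\sigma\ge1$,*
$$\Big\|\sup_m\frac{|S_m|}{(\mathrm{var}\,S_m+\sigma)^{2/3}}\Big\|_6\le C\sigma^{-1/6}.$$

*(c) Let $b$ be the $\mathcal B(m,p)$ mass function, with $w=mp(1-p)\ge1$. If $mp+x$ is an integer and $|x|\le w/2$, then*
$$\Big|\log b(mp+x)+\tfrac12\log(2\pi w)+\frac{x^2}{2w}\Big|\le C\Big(\frac1{\sqrt w}+\frac{|x|^3}{w^2}\Big).$$

*Proof. –* (a) The run consists of $n$ i.i.d. cycles, each ending with an acceptance. Since $e^{|Z_1|/16}\le1+|Z_1|/8$, summing over the length of a cycle gives
$$\mathbb E\exp\Big(\frac1{16}\sum_{\rm cycle}|Z_i|\Big)\le\frac{3\rho}2\sum_{k\ge0}\Big(1-\frac\rho2\Big)^k=3 .$$
The cycle sums thus have uniformly bounded fourth moments, and (a) follows.

(b) For $k\ge0$, consider the indices with $2^k\sigma\le\mathrm{var}\,S_m+\sigma<2^{k+1}\sigma$. By the Doob and Rosenthal inequalities, the supremum of $|S_m|$ over these indices has $L^6$ norm at most $C(2^k\sigma)^{1/2}$. Divide by $(2^k\sigma)^{2/3}$ and sum over $k$.

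(c) Both $mp$ and $m(1-p)$ are at least $w$. Stirling's formula and a Taylor expansion bound the left side by $C[(1+|x|)/w+|x|^3/w^2]$. Finally, $|x|/w\le w^{-1/2}+|x|^3/w^2$. ∎

*Proof of Theorem 4.1. –* Let $|h|\le1$, so that $|\gamma|\le1$, and put $s=n^{7/9}$. Each of $n/L^2$, $(L+1)\tau$ and $n(L+1)/\sqrt\tau$ is at most $3s$. The main task is to prove
$$\mathbb E(n\delta^W-T)^2\le Cs.\tag{4.1}$$
Set $x'_j=K'_j-N_jp_j$ and $\beta_j=g_j(h)-\gamma$, so that $|\beta_j|\le2$. Since $\sum K'_j=n$, we have $n\delta^W-T=R_1+R_2+R_3$, where
$$R_1=\sum_{i\le N}(q_i-\omega_i)(h(z_i)-\gamma),\qquad R_2=\sum_jx'_j(\bar h_j-g_j(h)),\qquad R_3=\sum_jx'_j\beta_j .$$

*The terms $R_1$ and $R_2$.* Wald's identity and (3.2) give $\mathbb ER_1^2\le4n/L^2$.

Given the counts and quotas, the variables $\bar h_j-g_j(h)$ are independent and centred, with variances at most $1/N_j$. We also have $|x_j'|\le N_j$ and $\sum|x'_j|\le\sum|x_j|+L+1$. Wald's identity gives $\sum_j\mathbb Ex_j^2\le n$. Therefore
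$$\mathbb ER_2^2\le\mathbb E\sum_j|x'_j|\le\sqrt{(L+1)n}+L+1\le Cs .$$

*Treatment of the stopping time.* Given the whole infinite sequence of labels, the $A_i-q_i$ are independent and centred, with variances $q_i(1-q_i)$. Write $x_j(m)$ and $v_j(m)$ for the values of $x_j$ and $v_j$ after $m$ proposals. We apply Lemma 4.2(b) under this conditioning. Its bounds involve a supremum over $m$, so they hold at $m=N$.

*The term $R_3$ on failure.* Put
$$\Xi=\sum_{\mathcal A}\big(v_j^{-1/2}+|x_j|^3/v_j^2\big).$$
Lemma 4.2(b) with $\sigma=\tau$, applied to each $x_j(m)$, gives $\|\Xi\|_2\le C(L+1)/\sqrt\tau$. We claim that, given the run and its labels, the probability of failure in Step 2 is at most $C\Xi$.

Let $\varepsilon_j=c_j-\mu_j$. The reflected counts deviate from $N_jp_j$ by
$$x_j^*=2Dv_j/v+2\varepsilon_j-x_j .$$
Jensen's inequality with weights $v_j/v$ gives $|D|^3/v^2\le\sum_{\mathcal A}|x_j|^3/v_j^2$. Hence $\sum_{\mathcal A}|x^*_j|^3/v_j^2\le C\Xi$. If $|x_j|$ or $|x_j^*|$ exceeds $v_j/2$ for some active $j$, then $\Xi$ is bounded below by a positive absolute constant, and the claim holds.

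Otherwise Lemma 4.2(c) applies to every factor of (3.1). The sum $\sum_{\mathcal A}(x^*_j-x_j)$ vanishes, so the quadratic terms reduce to
$$\sum_{\mathcal A}\frac{(x_j^*)^2-x_j^2}{2v_j}=\sum_{\mathcal A}(x_j^*-x_j)\Big(\frac Dv+\frac{\varepsilon_j}{v_j}\Big)=\sum_{\mathcal A}(x^*_j-x_j)\frac{\varepsilon_j}{v_j}.$$
This is at most $C\Xi$ in absolute value, by the last inequality in the proof of Lemma 4.2. The logarithm of the product in (3.1) is thus at most $C\Xi$ in absolute value, and the claim follows.

On failure, $R_3$ equals $X=\sum_{i\le N}(A_i-q_i)\beta_{J_i}$. Lemma 4.2(a) gives $\|X\|_4\le C\sqrt n$. Therefore
$$\mathbb E[R_3^2\,\mathbb I_{\rm failure}]\le C\,\|X\|_4^2\,\|\Xi\|_2\le Cs .$$

*The term $R_3$ on success.* In this case
$$R_3=F_\beta+\sum_{\mathcal A}\varepsilon_j\beta_j+\frac{DY}v,\qquad F_\beta=\sum_{j\notin\mathcal A}x_j\beta_j,\qquad Y=\sum_{\mathcal A}v_j\beta_j,$$
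where $DY/v$ is read as $0$ if $\mathcal A$ is empty. The middle sum is at most $2(L+1)\le C\sqrt s$ in absolute value.

Let $t_j\le\infty$ be the first $m$ with $v_j(m)\ge\tau$. It is a function of the labels, and
$$F_\beta=\sum_j\beta_j\,x_j\big(N\wedge(t_j-1)\big)-\sum_{j:\,t_j\le N}\beta_j\,x_j(t_j-1).$$
Both sums are partial sums of the conditionally independent terms $\beta_{J_i}(A_i-q_i)$ with $i<t_{J_i}$. The first takes them in time order. The second takes them class by class, in increasing order of the finite $t_j$. The total variance of these terms is at most $4(L+1)\tau\le12s$. Lemma 4.2(b) with $\sigma=s$ gives $\|F_\beta\|_6\le C\sqrt s$. The same bound holds for $F_1=\sum_{j\notin\mathcal A}x_j$.

Next, $Y$ differs from $\sum_{i\le N}q_i(1-q_i)\beta_{J_i}$ by at most $2(L+1)\tau$. Since $\int\omega(1-\omega)(h-\gamma)\,dg=0$, (3.2) gives
$$\big|\mathbb E[q_1(1-q_1)\beta_{J_1}]\big|=\big|\mathbb E[\mathrm{var}(q_1\mid z_1)(h(z_1)-\gamma)]\big|\le2\rho/L^2 .$$
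By Lemma 4.2(a), $\|Y\|_4\le Cs$.

Furthermore, $D=\sum_{i\le N}(A_i-q_i)-F_1$ and $\sum_{j=0}^Lv_j+s\le4(v+s)$. Lemma 4.2(b) with $\sigma=s$, together with the bound on $F_1$, yields $\|D/(v+s)\|_4\le C/\sqrt s$. Since $|Y|\le2v$, we have $|Y|/v\le(|Y|+2s)/(v+s)$. Hence
$$\|DY/v\|_2\le\big\||Y|+2s\big\|_4\,\|D/(v+s)\|_4\le C\sqrt s .$$
This completes the proof of (4.1).

*Conclusion of (i).* The rule $\delta^W$ is safe by Theorem 3.1(ii). By Theorem 2.1, $\delta^{RB}$ is its best $\mathcal Z$-measurable approximation in $L^2$. Thus
$$\mathrm{var}(\delta^W)-\mathrm{var}(\delta^{RB})=\mathbb E(\delta^W-\delta^{RB})^2\le\mathbb E(\delta^W-T/n)^2\le Cs/n^2,$$
which is the first bound.

For the second, condition on everything before Step 3. At each depth, form the sum, over classes and cells, of the quota times the average of $h$ on the members. These sums, followed by $n\delta^S$, form a martingale started at $n\delta^W$. Splitting a cell of depth $\ell$ adds $k_0-km_0/m$ times the difference of the averages in its children. This term has conditional variance at most $\eta_\ell^2/4$, and there are at most $(L+1)2^\ell$ conditionally independent such terms. The final sampling adds a variance of at most $n\eta_r^2/4$. Since $(L+1)/n\le4\cdot2^{-r}$, the second bound follows.

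*Proof of (ii).* For each of the three estimators, $h\mapsto(n\delta-T)/\sqrt n$ is a linear map from $L^2(f)$ to $L^2$. Its norm is at most $2$, because $n\delta$ and $T$ both have mean $nI$ and variance at most $n\,\mathrm{var}_f(h)$.

These maps tend to zero at every $h$ that is constant on the cells of some fixed depth. For $\delta^W$ this is (4.1), and for $\delta^S$ we add the martingale bound above. For $\delta^{RB}$ we use $n\delta^{RB}-T=\mathbb E[n\delta^W-T\mid\mathcal Z]$. Such functions are dense in $L^2(f)$, so the convergence holds for every $h\in L^2(f)$.

Finally, $T$ is a sum of $n$ i.i.d. cycle contributions, with mean $I$ and variance $V(h)$ by Lemma 1.1. Both limits follow. ∎

**Example 4.1. –** Take the setting of [1], where $f$ is Student's law with three degrees of freedom, $g$ is Cauchy and $M=3\sqrt3/4$. Then $\omega(x)=8(1+x^2)/(3+x^2)^2$. The substitution $x=\sqrt3\tan\theta$ makes the integrals elementary; for instance, $\mathbb E_f[\omega]=8/9$ and $\mathbb E_f[\omega x^2]=4/3$. The function $x^2$ used in [1] is not in $L^2(f)$, so we replace it by $|x|$.

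| $h(x)$ | $x$ | $\lvert x\rvert$ | $\mathbb I_{x\ge1.96}$ |
|---|---|---|---|
| $n\,\mathrm{var}(\delta^{AR})$ | 3 | 1.784 | 0.0672 |
| $\lim n\,\mathrm{var}(\delta^{S})$ | 1.333 | 0.853 | 0.0448 |
| reduction | 56% | 52% | 33% |

**Table 4.1. –** *Limiting variances, computed from the formula for $V(h)$. Both estimators evaluate $h$ exactly $n$ times.*

**Example 4.2. –** Let $f=\mathcal N(0,I_d)$ and $g=\mathcal N(0,2I_d)$, with $\omega(x)=e^{-\|x\|^2/4}$. If $h$ is a coordinate function, then $\mathrm{var}_f(h)=1$ and $V(h)=(2/3)^{1+d/2}$. For $d=10$, re-selection divides the asymptotic variance by more than 11.

These results have limits. The $y_k$ are in general dependent, and there is no gain when $\omega$ takes only the values $0$ and $1$. We do not claim that the exponent $2/9$ is sharp. Finally, the lower bounds of Section 2 concern rules whose guarantee holds for every $\omega$ and every bounded $h$. An estimator that gives up this guarantee, such as self-normalised importance sampling, can have an asymptotic variance below $V(h)$.

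**Références bibliographiques**

[1] G. Casella et C.P. Robert, Recyclage dans les méthodes d'acceptation-rejet, rapport technique BU-1281-M, Cornell University, 1995.

[2] G. Casella et C.P. Robert, Rao-Blackwellisation of sampling schemes, *Biometrika*, 83, 1996, p. 81–94.

[3] G. Casella et C.P. Robert, Post-processing accept-reject samples: recycling and rescaling, *Journal of Computational and Graphical Statistics*, 7, 1998, p. 139–157.

[4] Y. Chen, Another look at rejection sampling through importance sampling, *Statistics and Probability Letters*, 72, 2005, p. 277–283.

[5] D. Crisan et T. Lyons, Minimal entropy approximations and optimal algorithms, *Monte Carlo Methods and Applications*, 8, 2002, p. 343–355.

[6] R. Dwivedi et L. Mackey, Kernel thinning, *Journal of Machine Learning Research*, 25, 2024.

[7] M. Gerber, N. Chopin et N. Whiteley, Negative association, ordering and convergence of resampling methods, *Annals of Statistics*, 47, 2019, p. 2236–2260.

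[8] V.P. Godambe, A unified theory of sampling from finite populations, *Journal of the Royal Statistical Society B*, 17, 1955, p. 269–278.

[9] J. Hájek, Asymptotic theory of rejective sampling with varying probabilities from a finite population, *Annals of Mathematical Statistics*, 35, 1964, p. 1491–1523.

[10] W. Hoeffding, Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association*, 58, 1963, p. 13–30.

[11] F. Perron, Beyond accept-reject sampling, *Biometrika*, 86, 1999, p. 803–813.

[12] A. Rényi, Remarks on the Poisson process, *Studia Scientiarum Mathematicarum Hungarica*, 2, 1967, p. 119–123.

[13] C.P. Robert et G.O. Roberts, Rao-Blackwellization in the MCMC era, arXiv:2101.01011, 2021.

[14] Z. Tan, Monte Carlo integration with acceptance-rejection, *Journal of Computational and Graphical Statistics*, 15, 2006, p. 735–752.
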